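\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Quantiles Are Harder than Means:\\ Functional Sequential Treatment Allocation\\ with Smooth Covariate Effects}
\author{Claude}
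\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker assigns $n$ subjects sequentially to treatments and targets a functional of the outcome distribution conditional on $d$ covariates. When the conditional distributions are H\"older continuous in the covariates, Lipschitz functionals are known to share the minimax regret exponent of the mean. We show that this fails for every smoothness $\gamma>1$. Under a margin condition with exponent $\alpha\in[0,1]$, the minimax expected regret for a conditional quantile is of exact order
$$n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d+\alpha(\gamma-1)}},$$
and no Lipschitz functional is harder. For $0<\alpha<1$ this is polynomially larger than the minimax regret for the mean. Trimmed means and relative poverty measures form a hierarchy of intermediate rates. One policy attains all these rates without logarithmic factors.
\end{abstract}

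\noindent\textbf{Keywords}: Sequential Treatment Allocation, Multi-Armed Bandit, Conditional Quantile, Poverty Measures, Covariates, Minimax Expected Regret.

\section{Introduction}

In a multi-armed bandit problem with $d$ covariates, suppose that the conditional mean outcomes are H\"older continuous with exponent $\gamma\le1$ and satisfy a margin condition with exponent $\alpha$. \citet{RZ} and \citet{PR} showed that the minimax expected regret after $n$ assignments is of order
\begin{equation}\label{classical}
n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d}}.
\end{equation}
This is $n$ times the classification rate of \citet{AT}, so exploration does not affect the exponent. The result has been extended in two directions. \citet{HKM} obtained \eqref{classical} for $\gamma>1$, up to logarithms, provided that the regions in which the treatments are optimal are geometrically regular; cf.\ also \citet{GMW} and \citet{ZW}. \citet{KPV}, building on \citet{KPV1}, obtained \eqref{classical} for $\gamma\le1$, up to a logarithm, when the mean is replaced by any non-degenerate functional that is Lipschitz in the supremum metric. Their theory covers quantiles, trimmed means, and welfare and poverty measures. Conditional expectiles are studied by \citet{FMZ}.

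Together these results suggest that \eqref{classical} is universal, and that the choice of the target affects only constants. The question matters most for $\gamma>1$, because higher smoothness is what mitigates the curse of dimensionality in \eqref{classical}. We are not aware of published minimax results for general functionals in this range.

The present article shows that the target changes the exponent. We keep the model of \citet{KPV} and allow any $\gamma>0$. We introduce the \emph{order} $\kappa$ of a functional and prove that the minimax expected regret is of exact order
\begin{equation}\label{new}
n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d+\alpha(\gamma-\kappa)}},
\end{equation}
whenever $\alpha\in[0,1]$ and either $\kappa\le 1$ or $\alpha\kappa<1$. Quantiles and the relative headcount ratio have order $\gamma\wedge1$, trimmed means and the relative poverty gap have order $\gamma\wedge2$, and the mean and the Gini welfare measure have order $\gamma$. In particular, the rate for quantiles, which is also the worst rate among all Lipschitz functionals, is determined for every $\gamma$, $d$ and $\alpha\in[0,1]$. It follows that all non-degenerate Lipschitz functionals share one rate \emph{if and only if} $\gamma\le1$ or $\alpha\in\{0,1\}$.

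The differences are caused by exploration. If all potential outcomes were observed, \eqref{classical} would be attainable for every Lipschitz functional. But a conditional quantile inherits the roughness of the conditional cdf in the \emph{outcome} variable, however smooth that cdf is in the covariates. The subjects for whom a treatment is competitive can therefore form a fractal set. Smoothness permits pooling over large neighborhoods, yet most subjects in those neighborhoods are too costly to experiment on.

Section~\ref{sec:setup} describes the framework and computes the orders of the functionals just mentioned. Section~\ref{sec:policy} introduces a functional successive elimination (F-SE) policy and bounds its regret and its number of suboptimal assignments. It then gives matching lower bounds. The policy uses neither $\alpha$ nor $\kappa$, and no condition is imposed on the shape of the optimal regions. All proofs are in the appendices.

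\section{The setup and the order of a functional}\label{sec:setup}

We use the observational structure of \citet{KPV}, with outcomes rescaled to $[0,1]$. Subject $t=1,\dots,n$ has covariates $X_t\in[0,1]^d$ and potential outcomes $Y_t=(Y_{1,t},\dots,Y_{K,t})$, where $K\ge2$ is fixed. The pairs $(Y_t,X_t)$ are i.i.d.\ with law $\P_{Y,X}$. The randomizations $G_t$ are i.i.d.\ uniform on $[0,1]$ and independent of these pairs. A policy $\pi$ assigns treatment $\pi_t=\pi_{n,t}(X_t,Z_{t-1},G_t)$, where the history $Z_{t-1}$ collects earlier covariates, randomizations and observed outcomes. Only $Y_{\pi_t,t}$ is then observed.

Let $F^i(\cdot,x)$ be the cdf of $Y_{i,t}$ given $X_t=x$. The target is a real-valued functional $\T$ on the set $D_{cdf}([0,1])$ of cdfs of distributions on $[0,1]$. Write
$$f_i(x)=\T(F^i(\cdot,x)),\qquad \Delta_i(x)=\max_jf_j(x)-f_i(x).$$
The regret and the number of suboptimal assignments are
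$$R_n(\pi)=\sum_{t=1}^n\Delta_{\pi_t}(X_t),\qquad S_n(\pi)=\sum_{t=1}^n\one\{\Delta_{\pi_t}(X_t)>0\}.$$

The conditional cdfs lie in a set $\D\subseteq D_{cdf}([0,1])$. The next two assumptions are those of \citet{KPV}. The second is a non-degeneracy condition and is needed only for lower bounds. A \emph{segment} is a family $J_s=(1-s)J_0+sJ_1$, $s\in[0,1]$, of cdfs.

\begin{assumption}\label{as:lip}
There is a $C>0$ such that $|\T(F)-\T(G)|\le C\|F-G\|_\infty$ for all $F\in\D$ and $G\in D_{cdf}([0,1])$. For every sample size, $\T$ evaluated at the empirical cdf is a Borel function of the sample.
\end{assumption}

\begin{assumption}\label{as:seg}
There are a segment $(J_s)$ in $\D$ and a $c_->0$ such that $\T(J_{s'})-\T(J_s)\ge c_-(s'-s)$ for all $0\le s\le s'\le1$.
\end{assumption}

For $\gamma>0$ put $r=\lceil\gamma\rceil-1$. Let $\Hol(\gamma,L)$ consist of the $r$ times continuously differentiable functions whose partial derivatives of orders $1,\dots,r$ are bounded by $L$, and whose partial derivatives of order $r$ are H\"older continuous with exponent $\gamma-r$ and constant $L$. Fix $L,C_0>0$ and $0<\underline c\le1\le\overline c$. For $\alpha\in[0,1]$, let $\PP(\gamma,\alpha)$ be the set of all $\P_{Y,X}$ such that:
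\begin{enumerate}
\item[(i)] $\P_X$ has a Lebesgue density with values in $[\underline c,\overline c]$;
\item[(ii)] $F^i(\cdot,x)\in\D$ and $F^i(y,\cdot)\in\Hol(\gamma,L)$ for all $i$, $x$ and $y$;
\item[(iii)] $\P_X(x:0<\Delta_i(x)\le u\text{ for some }i)\le C_0u^\alpha$ for all $u\in(0,1]$.
\end{enumerate}
For $\gamma\le1$ and $0<\alpha<1$ this is the class studied by \citet{KPV}. The margin condition (iii) allows ties between treatments. It is vacuous if $\alpha=0$ and $C_0\ge1$.

The order of a functional combines two properties. One limits the roughness of the surfaces $f_i$. The other says that this roughness can be produced at will.

\begin{definition}\label{def:order}
Fix $\gamma>0$ and let $0<\kappa\le\gamma$.
\begin{enumerate}
\item[(a)] $\T$ is \emph{$\kappa$-regular} if for every $L$ there is an $L'$ such that (ii) implies $f_i\in\Hol(\kappa,L')$.
\item[(b)] $\T$ is \emph{$\kappa$-flexible} if there are a segment $(J_s)$ as in Assumption~\ref{as:seg} and an $\eps_0>0$ with the following property. For every $\psi:\R\to[0,1/4]$ in $\Hol(\kappa,\eps_0)$ that vanishes outside $[1/4,1/2]$, some segment $(J'_s)$ in $\D$ satisfies
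$$\T(J'_s)=\T(J_{s+\psi(s)})\quad\text{for all }s\in[1/4,1/2].$$
\item[(c)] $\T$ has \emph{order} $\kappa$ if it is $\kappa$-regular, and either $\kappa=\gamma$ or $\T$ is $\kappa$-flexible.
\end{enumerate}
\end{definition}

Under Assumption~\ref{as:lip}, every functional is $(\gamma\wedge1)$-regular. A $\kappa$-regular functional is also $\kappa'$-regular for all $\kappa'<\kappa$.

To state the examples, let $\mu(F)$ denote the mean and $F^{-1}(u)=\inf\{y:F(y)\ge u\}$. For $p\in\{0,1,2,\dots\}$, the poverty index of \citet{FGT} with poverty line $z$ is $\int_{[0,z]}(1-y/z)^p\,dF(y)$. We write it as
\begin{equation}\label{fgt}
\Phi_0(F,z)=F(z),\qquad \Phi_p(F,z)=p\int_0^1(1-t)^{p-1}F(tz)\,dt\quad(p\ge1).
\end{equation}
The values $p=0,1,2$ give the headcount ratio, the poverty gap and the squared poverty gap.

\begin{theorem}\label{thm:orders}
Let $\D$ be the set of cdfs on $[0,1]$ with a density between $1/2$ and $2$. For every $\gamma>0$, the following functionals satisfy Assumptions~\ref{as:lip} and~\ref{as:seg} and have the stated order.
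\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Target & $\T(F)$ & Order\\
\hline
Quantile, $0<\tau<1$ & $F^{-1}(\tau)$ & $\gamma\wedge1$\\
Trimmed mean, $0<\tau_1<\tau_2<1$ & $(\tau_2-\tau_1)^{-1}\int_{\tau_1}^{\tau_2}F^{-1}(u)\,du$ & $\gamma\wedge2$\\
Relative poverty & $-\Phi_p(F,\mu(F)/2)$ & $\gamma\wedge(p+1)$\\
Mean; Gini welfare & $\int_0^1(1-F)$;\quad $\int_0^1(1-F)^2$ & $\gamma$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\section{The F-SE policy}\label{sec:policy}

For every $x$, the policy keeps a set of active treatments and removes those that are shown to be inferior at $x$. Elimination is standard in this literature, cf.\ \citet{PR} and \citet{HKM}, and \citet{CS} base it on confidence bands. As \citet{HKM} point out, the difficulty is that the observations on a treatment come to lie in an irregular set. We use confidence intervals that are valid for every design. Their weights minimize a bound on bias plus noise, an idea of \citet{SY} that is also central to \citet{AK}.

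Stage $l=1,\dots,\bar l$ consists of the subjects with $2^{l-1}\le t<2^l$. Only the last stage can be incomplete. Put
$$n_l=2^{l-1},\qquad \eta_l=\frac{n_l}{4n},\qquad z_l=5+\sqrt{\log(K/\eta_l)}.$$
The error probabilities $\eta_l$ increase with the sample size, in the spirit of \citet{AB}.

Fix a stage $l<\bar l$, a treatment $i$ and a point $x$. Let $t$ range over the subjects of stage $l$ who received treatment $i$. Call weights $w=(w_t)$ \emph{admissible} if $\sum_tw_tP(X_t)=P(x)$ for every polynomial $P$ of degree at most $r$. Define
\begin{equation}\label{width}
W^i_l(x)=\min_{w\text{ admissible}}\Big\{d^{r/2}L\sum_t|w_t|\,\|X_t-x\|^\gamma+z_l\|w\|_2\Big\}.
\end{equation}
With the minimizing weights, set
$$\hat F(y)=\sum_tw_t\one\{Y_{i,t}\le y\},\qquad \tilde F(y)=\frac1n\Big\lfloor n\Big(1\wedge\sup_{y'\le y}\hat F(y')\Big)\Big\rfloor.$$
The weights sum to one, so $\tilde F$ is the empirical cdf of $n$ points in $[0,1]$. Let $I^i_l(x)$ be the closed interval with center $\T(\tilde F)$ and radius $CW^i_l(x)$. If no weights are admissible, put $W^i_l(x)=\infty$ and $I_l^i(x)=\R$.\footnote{The objective in \eqref{width} is coercive, and strictly convex on the admissible set. Hence the minimizer is unique, and the minimum is lower semicontinuous in $x$ and the covariates. The minimizer thus has a Borel graph and is Borel measurable. By Assumption~\ref{as:lip}, so is the policy.}

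\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Policy 1: F-SE policy $\hat\pi$}\\
\textbf{Inputs:} $n$, $\gamma$, $L$, $C$. \quad\textbf{Set:} $\A_1(x)=\{1,\dots,K\}$ for every $x$.\\
\textbf{For} $l=1,\dots,\bar l$:
\begin{enumerate}
\item Assign each subject $t$ of stage $l$ a treatment drawn uniformly from $\A_l(X_t)$.
\item If $l<\bar l$, obtain $\A_{l+1}(x)$ from $\A_l(x)$ by deleting every $i$ such that $\sup I^i_l(x)<\inf I^j_l(x)$ for some $j\in\A_l(x)$.
\end{enumerate}}}
\medskip

An active treatment with the largest lower endpoint always survives. The sets $\A_l(x)$ need to be computed only at covariate values that occur.

\subsection{Upper bounds on the maximal expected regret of $\hat\pi$}

Throughout, let
\begin{equation}\label{rho}
\rho=\rho(\kappa)=\frac{\gamma}{2\gamma+d+\alpha(\gamma-\kappa)}.
\end{equation}
Constants may depend on all fixed parameters of the problem, but not on $n$.

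\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:lip} holds and $\T$ is $\kappa$-regular. Let $\alpha\in[0,1]$, and assume that $\kappa\le1$ or $\alpha\kappa<1$. Then there is a $c>0$ such that, for every $n\in\N$,
$$\sup_{\PP(\gamma,\alpha)}\E[R_n(\hat\pi)]\le c\,n^{1-(1+\alpha)\rho}\qquad\text{and}\qquad\sup_{\PP(\gamma,\alpha)}\E[S_n(\hat\pi)]\le c\,n^{1-\alpha\rho}.$$
\end{theorem}

With $\kappa=\gamma\wedge1$, the theorem applies to every Lipschitz functional. For $\gamma\le1$ it removes the logarithmic factors, and the assumption that $\D$ is convex, from the corresponding bounds of \citet{KPV}.

The exponent has the following interpretation. To resolve a gap of size $\delta$, one needs about $\delta^{-2}$ observations in a cube of side $h=\delta^{1/\gamma}$. At most about $n\delta^\alpha$ subjects face such a gap. We show that at most about $h^{\alpha\kappa-d}$ cubes are \emph{thin}, meaning that some treatment is competitive somewhere in the cube but suboptimal on most of it. Solving $n\delta^\alpha=\delta^{-2}h^{\alpha\kappa-d}$ gives $\delta=n^{-\rho}$.

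Thin cubes cause no difficulty when observations are free.

\begin{theorem}\label{thm:full}
Suppose Assumption~\ref{as:lip} holds, and let $\gamma>0$ and $\alpha\in[0,1]$. Suppose the whole vector $Y_t$ is revealed after each assignment, and let $t$ in \eqref{width} range over all subjects of stage $l$. Then the maximal expected regret of the resulting policy over $\PP(\gamma,\alpha)$ is at most a constant multiple of \eqref{classical}.
\end{theorem}

\subsection{Optimality properties and the role of the functional}

The next theorem shows that no policy can avoid the cost of thin cubes.

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{as:lip} and~\ref{as:seg} hold. Let $\alpha\in[0,1]$ and $0<\kappa\le\gamma$ satisfy $\alpha\kappa\le1$. Assume that
$$\text{(a) $\T$ is $\kappa$-flexible,}\qquad\text{or (b) $\kappa=\gamma$,}\qquad\text{or (c) $\alpha=\kappa=1$.}$$
Then, for every $L>0$, there are $c,C_0^*>0$ such that, for all $C_0\ge C_0^*$, all policies $\pi$ and all $n\in\N$,
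$$\sup_{\PP(\gamma,\alpha)}\E[R_n(\pi)]\ge c\,n^{1-(1+\alpha)\rho}\qquad\text{and}\qquad\sup_{\PP(\gamma,\alpha)}\E[S_n(\pi)]\ge c\,n^{1-\alpha\rho}.$$
\end{theorem}

In case (a), the hard instances are small perturbations of one distribution with uniform covariates, in which every conditional cdf is \emph{affine} in $x$. For $0<\alpha\kappa<1$, the two treatments in that distribution tie exactly when $x_1$ lies in a Cantor set of dimension $1-\alpha\kappa$.

Let $\mathcal R_n(\T)=\inf_\pi\sup_{\PP(\gamma,\alpha)}\E[R_n(\pi)]$, and define $\mathcal S_n(\T)$ in the same way from $S_n$. Combining the bounds gives the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:lip} and~\ref{as:seg} hold. Let $K\ge2$, $d\ge1$, $\gamma>0$ and $\alpha\in[0,1]$, and let $C_0$ be sufficiently large.
\begin{enumerate}
\item If $\T$ has order $\kappa$, and $\kappa\le1$ or $\alpha\kappa<1$, then
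$$\mathcal R_n(\T)\asymp n^{1-\frac{\gamma(1+\alpha)}{2\gamma+d+\alpha(\gamma-\kappa)}},\qquad \mathcal S_n(\T)\asymp n^{1-\frac{\gamma\alpha}{2\gamma+d+\alpha(\gamma-\kappa)}},$$
and $\hat\pi$ attains both rates.
\item The rates with $\kappa=\gamma\wedge1$ are upper bounds for every $\T$. They are exact for the quantiles and the headcount ratio of Theorem~\ref{thm:orders}.
\item If $\gamma\le1$ or $\alpha\in\{0,1\}$, the rates in part~2 are exact for every $\T$. In all other cases, with $\D$ as in Theorem~\ref{thm:orders}, the ratio $\mathcal R_n(\mathrm{median})/\mathcal R_n(\mathrm{mean})$ grows at least like a positive power of $n$.
\end{enumerate}
\end{theorem}

For example, let $d=1$, $\gamma=4$ and $\alpha=1/5$. The minimax regret is of order $n^{1/2}$ for the median, $n^{23/47}$ for a trimmed mean, $n^{11/23}$ for the squared poverty gap, and $n^{7/15}$ for the mean and for Gini welfare. In general, if $0<\alpha<1/\gamma$, the poverty measures alone produce $\lceil\gamma\rceil$ different exponents.

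\begin{remark}[Known treatment costs]
Suppose the target is $\mu(F^i(\cdot,x))-k_i(x)$, with known bounded costs $k_i\in\Hol(\kappa,L')$, where $0<\kappa\le\gamma$ and $\alpha\kappa<1$. Shift the intervals $I^i_l(x)$ by $-k_i(x)$. The proof of Theorem~\ref{thm:upper} uses only their coverage, their lengths, the margin condition, and the boundedness and smoothness of the target surfaces, so it applies. The proof of Theorem~\ref{thm:lower} applies as well: in its Step~1, take $F^1(\cdot,x)=J_{s(x)}$ and $k_2=0$, and let all other costs equal the negative multiple of $\psi(x_1)$ for which \eqref{arm1} holds. Thus every such $\kappa$ occurs in \eqref{new} for some costs, even when $\gamma\le1$.
\end{remark}

\section{Conclusion}

The equivalence between the mean and general Lipschitz functionals found by \citet{KPV} holds exactly when $\gamma\le1$ or $\alpha\in\{0,1\}$. Otherwise the functional affects the minimax exponent, and quantiles are among the hardest targets. We have treated $K$ as fixed and $\gamma$ as known. For functionals of order $\kappa>1$ and margins $1/\kappa\le\alpha<1$, Theorem~\ref{thm:upper} applies with any $\kappa'<1/\alpha$ in place of $\kappa$, but we do not claim an exact rate in that range.

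\appendix
\section*{Appendices}

We write $\lesssim$ for an inequality up to a constant that depends only on the fixed parameters. In Lemmas~\ref{lem:cover}--\ref{lem:thin} and in the proofs of the upper bounds, we fix $\P_{Y,X}\in\PP(\gamma,\alpha)$ and impose Assumption~\ref{as:lip}. Dividing $\T$ by $C$, we may take $C=1$ there, so that $\Delta_i\le1$. Conditions (i) and (iii) give
\begin{equation}\label{margin}
\vol\{x:0<\Delta_i(x)\le u\text{ for some }i\}\lesssim u^\alpha\quad\text{for all }u>0,
\end{equation}
and the same bound for $\P_X$. Cubes are closed and have sides parallel to the axes. By $X$ we denote a draw from $\P_X$ that is independent of everything else.

\section{Auxiliary results}

The first lemma collects two classical facts about polynomials. For the second, cf.\ \citet{W}.

\begin{lemma}\label{lem:poly}
Fix an integer $D\ge0$, and let $P$ range over the polynomials of degree at most $D$ with $\sup_{[0,1]^d}|P|=1$.
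\begin{enumerate}
\item[(a)] $\sup_P\vol\{x\in[0,1]^d:|P(x)|\le\eps\}\to0$ as $\eps\to0$.
\item[(b)] There is a $c_D$, depending only on $D$ and $d$, with the following property. For every $b\in\N$ there is an $\eps_b>0$ such that each set $\{|P|\le\eps_b\}$ meets at most $c_Db^{d-1}$ cubes of the regular grid of side $1/b$ on $[0,1]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomials considered form a compact set, and each has a zero set of volume zero. This gives (a).

By the same compactness, it suffices in (b) to count the cubes $B$ on which $P$ has a zero. For such a cube, $0<\sup_B|P|\le(d/b)\sup_B|\partial_kP|$ for some $k$. Apply (a) to $\partial_kP$, rescaled to $B$. It follows that $|\partial_kP|\ge c'b|P|$ on half of $B$, where $c'>0$ depends only on $D$ and $d$.

On almost every line parallel to the $k$-th axis, $P$ is a nonzero polynomial in one variable $t$. Its logarithmic derivative is $\sum_\zeta(t-\zeta)^{-1}$, a sum over at most $D$ complex roots. On such a line, $|\partial_kP|\ge c'b|P|$ can therefore hold only within distance $D/(c'b)$ of a root. By Fubini's theorem, it holds on a set of volume at most $2D^2/(c'b)$. So there are at most $(4dD^2/c')b^{d-1}$ such cubes.
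\end{proof}

Say that stage $l$ \emph{fails at $x$} if $f_i(x)\notin I^i_l(x)$ for some $i$.

\begin{lemma}\label{lem:cover}
Let $l<\bar l$ and $x\in[0,1]^d$. Conditionally on the earlier stages, stage $l$ fails at $x$ with probability at most $\eta_l$.
\end{lemma}

\begin{proof}
Fix $i$, and condition also on the covariates and assignments of stage $l$. We may assume that admissible weights exist. The weights are now fixed, and the outcomes entering $\hat F$ are independent with cdfs $F^i(\cdot,X_t)$. By admissibility and Taylor's theorem, $\|\E\hat F-F^i(\cdot,x)\|_\infty$ is at most the first term in \eqref{width}.

By symmetrization with independent random signs $\epsilon_t$,
$$\E\|\hat F-\E\hat F\|_\infty\le2\,\E\sup_y\Big|\sum_t\epsilon_tw_t\one\{Y_{i,t}\le y\}\Big|\le4\|w\|_2.$$
For the last step, condition on the outcomes, sort them, and apply Doob's $L^2$ inequality to the partial sums. Changing the $t$-th outcome changes $\|\hat F-\E\hat F\|_\infty$ by at most $|w_t|$. By McDiarmid's inequality, this norm exceeds $(z_l-1)\|w\|_2$ with probability at most $\eta_l/K$.

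Taking the running supremum and truncating at $1$ do not increase the supremum distance to a cdf. Rounding adds at most $1/n\le\|w\|_2$. Hence $\|\tilde F-F^i(\cdot,x)\|_\infty\le W_l^i(x)$ with probability at least $1-\eta_l/K$. Assumption~\ref{as:lip} and a union bound over $i$ finish the proof.
\end{proof}

We shall use two consequences of the elimination rule. If stage $l$ does not fail at $x$, then:
\begin{enumerate}
\item[(E1)] no treatment that is optimal at $x$ is deleted from $\A_l(x)$;
\item[(E2)] if $j\in\A_l(x)$, $f_j(x)-f_i(x)>\delta$ and $W^i_l(x)\vee W^j_l(x)\le\delta/4$, then $i\notin\A_{l+1}(x)$.
\end{enumerate}

Part (a) of the next lemma controls the lengths of the intervals whatever the shape of the active region. It combines the barycentric spanners of \citet{AwK} with a standard leave-one-out argument.

\begin{lemma}\label{lem:width}
There is a constant $c_W$ such that the following holds for all $l<\bar l$, all $i$ and all cubes $B\subseteq[0,1]^d$ of side $h$, conditionally on the stages before $l$.
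\begin{enumerate}
\item[(a)] For every $M\in\N$,
$$\P\big(X\in B,\ i\in\A_l(X),\ W^i_l(X)>c_W(h^\gamma+z_lM^{-1/2})\big)\lesssim M/n_l.$$
\item[(b)] If $\vol\{x\in B:i\in\A_l(x)\}\ge h^d/4$, then, with probability at least $1-c_W\exp(-n_lh^d/c_W)$,
$$\sup_{x\in B}W^i_l(x)\le c_W\big(h^\gamma+z_l(n_lh^d)^{-1/2}\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_B$ be the center of $B$, and let $v(x)\in\R^q$ list the monomials of degree at most $r$ in $(x-x_B)/h$. Call a subject of stage $l$ \emph{relevant} if its covariates lie in $B$ and it receives treatment $i$. If $x\in B$ and $v(x)=\sum_tw_tv(X_t)$, the sum being over relevant subjects, then $w$ is admissible and
\begin{equation}\label{wbound}
W^i_l(x)\lesssim h^\gamma\|w\|_1+z_l\|w\|_2.
\end{equation}

(a) Add to the stage a fictitious subject with covariates $X$ and a treatment drawn uniformly from $\A_l(X)$. The $n_l+1$ pairs of covariates and treatments are i.i.d. Call a relevant subject \emph{exceptional} if its vector is not a linear combination of the vectors of the other relevant subjects with $\|w\|_1\le q$ and $\|w\|_2^2\le q/M$.

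At most $qM$ subjects are exceptional. To see this, choose among the relevant vectors a basis of their span with the largest absolute determinant. By Cramer's rule, every other relevant vector is a combination of this basis with coefficients in $[-1,1]$. Remove the subjects forming the basis, and repeat until $M$ bases have been removed or no subject is left. This removes at most $qM$ subjects. Each remaining vector has $M$ representations with disjoint supports, and their average has the required norms.

By exchangeability, the added subject is exceptional with probability at most $qM/n_l$. Given $X$ and the actual subjects, it receives treatment $i$ with probability at least $1/K$ if $i\in\A_l(X)$. Together with \eqref{wbound}, this proves (a).

(b) Let $\Gamma=(n_lh^d)^{-1}\sum_tv(X_t)v(X_t)^\top$, summed over the relevant subjects. Then
$$\E\Gamma\succeq\frac{\underline c}{Kh^d}\int_{\{x\in B:\,i\in\A_l(x)\}}v(x)v(x)^\top dx.$$
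By Lemma~\ref{lem:poly}(a), the smallest eigenvalue of the right-hand side is bounded away from zero. Each entry of $n_lh^d\,\Gamma$ is a sum of $n_l$ i.i.d.\ variables bounded by $1$, with second moments at most $\overline ch^d$. By Bernstein's inequality, with the stated probability, $\|\Gamma^{-1}\|\lesssim1$ and the number of relevant subjects is $\lesssim n_lh^d$. On this event, for every $x\in B$, the weights $w_t=(n_lh^d)^{-1}v(x)^\top\Gamma^{-1}v(X_t)$ reproduce $v(x)$ and satisfy $\|w\|_2^2\lesssim(n_lh^d)^{-1}$. The Cauchy--Schwarz inequality gives $\|w\|_1\lesssim1$. Now use \eqref{wbound}.
\end{proof}

Given $A\ge1$, call a cube $B$ of side $h$ \emph{thin} if, for some $i$,
$$\min_B\Delta_i\le Ah^\kappa\qquad\text{and}\qquad\vol\{x\in B:\Delta_i(x)=0\}<h^d/2.$$

\begin{lemma}\label{lem:thin}
Under the assumptions of Theorem~\ref{thm:upper}, there is an integer $b\ge2$, not depending on $A$, with the following property. For every $h\in\{1,b^{-1},b^{-2},\dots\}$, the number of thin cubes in the regular grid of side $h$ is $\lesssim h^{\alpha\kappa-d}$. The implied constant may depend on $A$.
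\end{lemma}

\begin{proof}
The bound \eqref{margin} has the following consequence.
\begin{enumerate}
\item[$(*)$] For fixed $A'$, the number of grid cubes of side $h$ of which a fixed fraction lies in $\bigcup_i\{0<\Delta_i\le A'h^\kappa\}$ is $\lesssim h^{\alpha\kappa-d}$.
\end{enumerate}
If $\kappa\le1$, each $\Delta_i$ is H\"older continuous with exponent $\kappa$. On half of a thin cube we then have $0<\Delta_i\lesssim h^\kappa$ for some $i$, and $(*)$ proves the claim with $b=2$.

Now let $\kappa>1$ and $\alpha\kappa<1$. Put $D=\lceil\kappa\rceil-1$, and choose $b$ so large that
\begin{equation}\label{base}
K^2c_Db^{d-1}\le b^{d-\alpha\kappa}/2.
\end{equation}
Call a cube $B$ of side $h$ \emph{steep} if $\min_B\Delta_i\le Ah^\kappa$ and $\max_B\Delta_i>2Ah^\kappa$ for some $i$. Thin cubes that are not steep are counted by $(*)$. It remains to bound the number $N(h)$ of steep grid cubes of side $h$.

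Let $B$ be a steep grid cube of side $h/b$, with $i$ as in the definition, and let $Q$ be the grid cube of side $h$ containing it. Let $x'$ maximize $\Delta_i$ over $B$, let $j$ be optimal at $x'$, and put $g=f_j-f_i=\Delta_i-\Delta_j$. Then $g\le\Delta_i$, with equality at $x'$. By continuity, $g(x'')=A(h/b)^\kappa$ for some $x''\in B$.

Let $P$ be the Taylor polynomial of $g$ of degree $D$ at the center of $Q$. By $\kappa$-regularity, $|g-P|\le c_0h^\kappa$ and $\|\nabla g-\nabla P\|\le c_0h^{\kappa-1}$ on $Q$, for a constant $c_0$. Put $A'=2A+c_0+(A+c_0)/\eps_b$. There are two cases.

\emph{Case 1: $\sup_Q|g|\le A'h^\kappa$.} Equivalence of norms on polynomials gives $\|\nabla g\|\lesssim h^{\kappa-1}$ on $Q$. Since $g(x')\gtrsim h^\kappa$, the function $g$ is positive on a fixed fraction of $B$. There,
$$0<g\le\Delta_i\le\Delta_i(x')=g(x')\le A'h^\kappa.$$
By $(*)$, the number of such cubes $B$ is $\lesssim h^{\alpha\kappa-d}$.

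\emph{Case 2: $\sup_Q|g|>A'h^\kappa$.} We have $|g|\le\Delta_i\vee\Delta_j$, and the minima of $\Delta_i$ and $\Delta_j$ over $Q$ are at most $Ah^\kappa$. So $Q$ is steep. Moreover,
$$|P(x'')|\le(A+c_0)h^\kappa\le\eps_b\sup_Q|P|.$$
By Lemma~\ref{lem:poly}(b), for given $Q$, $i$ and $j$ there are at most $c_Db^{d-1}$ such cubes $B$.

Thus $N(h/b)\le K^2c_Db^{d-1}N(h)+ch^{\alpha\kappa-d}$ for a constant $c$. By \eqref{base}, the quantity $y(h)=h^{d-\alpha\kappa}N(h)$ satisfies $y(h/b)\le y(h)/2+c$. As $y(1)\le1$, it is bounded.
\end{proof}

The last lemma provides the gap profile for the lower bounds.

\begin{lemma}\label{lem:profile}
Let $\kappa>0$ and $\alpha\in[0,1]$, with $\xi:=\alpha\kappa\le1$. There are $r_0,\vartheta\in(0,1/2]$, $L_0>0$ and a function $\psi:\R\to[0,1]$ in $\Hol(\kappa,L_0)$, vanishing outside $[0,1]$, such that:
\begin{enumerate}
\item[(a)] $\vol\{t\in[0,1]:\psi(t)\le u\}\lesssim u^\alpha$ for all $u>0$.
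\item[(b)] For $h=r_0^k$, $k\ge1$, there are $\gtrsim h^{\xi-1}$ intervals of length $h$ in $[0,1]$, at mutual distance at least $2\vartheta h$, each of which satisfies $\vol(I\cap\{\psi\le u\})\gtrsim h^{1-\xi}u^\alpha$ for $0<u\le h^\kappa$.
\end{enumerate}
If $\alpha=\kappa=1$, then $\psi(t)=t(1-t)$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\beta(t)=(t(1-t))_+^\kappa$, which lies in $\Hol(\kappa,c)$ on $\R$ for some $c$. If $\xi=0$, take $\psi=0$ and every second dyadic interval. If $\xi=1$, take $\psi=\beta$ and the single interval $[0,h]$. In both cases $r_0=\vartheta=1/2$.

Let $0<\xi<1$. Put $r_0=2^{-1/(1-\xi)}$ and $\vartheta=(1-2r_0)/2$. Let $\mathcal C$ be the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end pieces of relative length $r_0$. Its $k$-th generation consists of $2^k=h^{\xi-1}$ intervals of length $h=r_0^k$, at mutual distance at least $2\vartheta h$. Define
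$$\psi(t)=\sum_{(a,a+\ell)}\ell^\kappa\beta\big((t-a)/\ell\big),$$
where the sum is over the components of $[0,1]\setminus\mathcal C$.

The summands are nonzero on disjoint intervals. Their derivatives of order $j<\kappa$ are $O(\ell^{\kappa-j})$, and those of order $\lceil\kappa\rceil-1$ have a common H\"older constant. So the differentiated series converge uniformly, and $\psi\in\Hol(\kappa,2c)$. On $[0,1]$,
$$(\operatorname{dist}(t,\mathcal C)/2)^\kappa\le\psi(t)\le\operatorname{dist}(t,\mathcal C)^\kappa.$$
The $r_0^j$-neighborhood of $\mathcal C$ has length at most $3\cdot2^jr_0^j=3r_0^{j\xi}$, which gives (a).

For (b), let $I$ be an interval of generation $k$, and let $j\ge k$ be minimal with $r_0^j\le u^{1/\kappa}$. Then $\psi\le u$ on the intervals of generation $j$ inside $I$. Their total length is $2^{j-k}r_0^j=h^{1-\xi}r_0^{j\xi}\ge r_0^\xi h^{1-\xi}u^\alpha$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:setup}}

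\subsection{Proof of Theorem~\ref{thm:orders}}

\noindent\textbf{Step 1: Assumption~\ref{as:lip}.} Measurability is clear in each case. Let $F\in\D$ and $G\in D_{cdf}([0,1])$. Since $F$ has slope at least $1/2$ on $[0,1]$, we have $|F^{-1}(u)-G^{-1}(u)|\le2\|F-G\|_\infty$ for $0<u<1$. This covers quantiles and trimmed means. The mean and Gini welfare have Lipschitz constants $1$ and $2$. By \eqref{fgt}, $|\Phi_p(F,z)-\Phi_p(G,z')|\le2|z-z'|+\|F-G\|_\infty$, which covers the poverty measures.

\medskip\noindent\textbf{Step 2: Regularity.} Step~1 gives $(\gamma\wedge1)$-regularity, so let $\gamma>1$. Let $F(y,x)$ satisfy (ii). For the mean and Gini welfare, the integrand is in a $\gamma$-H\"older ball uniformly in $y$. Hence so is the integral.

A trimmed mean is a linear combination of two functions of the form
$$x\mapsto\int_0^\tau F^{-1}(u,x)\,du=\int_0^1(\tau-F(y,x))_+\,dy.$$
By dominated convergence, the gradient of this function is $-\int_0^{F^{-1}(\tau,x)}\nabla_xF(y,x)\,dy$. The upper limit is Lipschitz in $x$. The integrand is bounded, and H\"older continuous in $x$ with exponent $(\gamma-1)\wedge1$. This gives $(\gamma\wedge2)$-regularity.

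For the poverty measure with $p\ge1$, put $\kappa=\gamma\wedge(p+1)$. We have $\Phi_p(F(\cdot,x),z)=pz^{-p}\Psi(z,x)$, where
$$\Psi(z,x)=\int_0^z(z-y)^{p-1}F(y,x)\,dy.$$
Consider a derivative $\partial_z^a\partial_x^\nu\Psi$ with $a+|\nu|<\kappa$. If $a<p$, it is a multiple of $\int_0^z(z-y)^{p-1-a}\partial_x^\nu F(y,x)\,dy$. This is bounded, Lipschitz in $z$, and H\"older continuous in $x$ with exponent $(\gamma-|\nu|)\wedge1$. If $a=p$, then $\nu=0$ and the derivative is a multiple of $F(z,x)$, which is jointly Lipschitz. So $\Psi$ is in a $\kappa$-H\"older ball. The poverty line $\mu(F(\cdot,x))/2$ is in a $\gamma$-H\"older ball and is at least $1/8$. Composition gives $\kappa$-regularity.

\medskip\noindent\textbf{Step 3: Segments for quantiles, trimmed means, the mean and Gini welfare.} For a quantile write $\tau_1=\tau_2=\tau$. Put $e_0=\min(\tau_1,1-\tau_2)/3$ and $\chi(y)=\min\{1,y/e_0,(1-y)/e_0\}$. Fix $0<\eps\le e_0/4$, with $\eps<\tau_2-\tau_1$ in the case of a trimmed mean.

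Let $\omega$ vanish outside $[\tau_2,\tau_2+\eps]$ and have Lipschitz constant at most $1/5$. Let $H$ be the inverse of $u\mapsto u+\omega(u)$ on $[0,1]$, and define
$$J^\omega_s(y)=H(y)-\eps s\chi(y).$$
Its density lies in $[7/12,3/2]$, so $(J^\omega_s)$ is a segment in $\D$. Since $\chi=1$ on $[\tau_1,\tau_2+\eps]$,
\begin{equation}\label{quant}
(J^\omega_s)^{-1}(u)=u+\eps s+\omega(u+\eps s)\quad\text{for }u\in[\tau_1,\tau_2].
\end{equation}
Let $(J_s)$ be the segment with $\omega=0$. Then $\T(J_s)=\T(J_0)+\eps s$, which gives Assumption~\ref{as:seg}. Along the same segment, the mean and Gini welfare have derivatives bounded away from zero, so they satisfy that assumption too.

Let $\psi$ be as in Definition~\ref{def:order}(b). For a quantile and $\kappa=1$, take $\omega(u)=\eps\psi((u-\tau)/\eps)$. For a trimmed mean and $\kappa=2$, take $\omega(u)=(\tau_2-\tau_1)\psi'((u-\tau_2)/\eps)$. If $\eps_0$ is small, both have Lipschitz constant at most $1/5$. In both cases \eqref{quant} yields
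$$\T(J^\omega_s)=\T(J_0)+\eps s+\eps\psi(s)=\T(J_{s+\psi(s)}).$$

\medskip\noindent\textbf{Step 4: Segments for the poverty measures.} Now let $\chi(y)=(1/4-|y-3/4|)_+$, which has integral $1/16$, and let $J_s(y)=y+s\chi(y)/4$. The poverty line of $J_s$ is $z(s)=1/4-s/128$, and $\T(J_s)=-z(s)/(p+1)$. This gives Assumption~\ref{as:seg}.

Let $\psi$ be as in Definition~\ref{def:order}(b), with $\kappa=p+1$. Define $U$ on $\R$ by
$$U(z(s))=-\frac{z(s)^p\,\psi(s)}{128\,(p+1)!},\qquad s\in\R.$$
Then $\omega=U^{(p)}$ is supported in $(0,1/4)$ and has Lipschitz constant $O(\eps_0)$. For small $\eps_0$, the family $J'_s=J_s+\omega-16(\int\omega)\chi$ is a segment in $\D$, and $\mu(J'_s)=\mu(J_s)$. The expressions in \eqref{fgt} are linear in $F$, and Taylor's formula gives $\Phi_p(\omega,z)=p!\,z^{-p}U(z)$. Since $\chi$ vanishes below the poverty line,
$$\T(J'_s)=\T(J_s)+\frac{\psi(s)}{128(p+1)}=\T(J_{s+\psi(s)}).$$
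So $\T$ is $(p+1)$-flexible. \qed

\section{Proofs of results in Section~\ref{sec:policy}}

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Step 1: Reduction to one gap size.} Put $\delta_n=n^{-\rho}$. Since $\alpha\kappa\le1$,
\begin{equation}\label{inv}
1/\rho=2+\alpha+(d-\alpha\kappa)/\gamma\ge2+\alpha.
\end{equation}
By \eqref{margin}, assignments with $0<\Delta_{\pi_t}(X_t)\le\delta_n$ contribute $\lesssim n\delta_n^\alpha$ to $\E S_n$ and $\lesssim n\delta_n^{1+\alpha}$ to $\E R_n$.

Fix $i\ne j$ and $\delta=2^k\delta_n<1$, with $k\ge0$. Put
$$E=\{x:\Delta_j(x)=0,\ \delta<\Delta_i(x)\le2\delta\},\qquad m=\delta^{-1/\rho}=n2^{-k/\rho},\qquad\Lambda=1+\log(n/m).$$
Then $\P_X(E)\lesssim\delta^\alpha$. For $E'\subseteq E$, let $N(E')$ be the expected number of subjects with covariates in $E'$ who receive treatment $i$. We shall show that
\begin{equation}\label{goal}
N(E)\lesssim\delta^\alpha m\Lambda^2.
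\end{equation}
By \eqref{inv}, the right-hand side is $\lesssim n\delta_n^\alpha4^{-k}(1+k)^2$. Each of these assignments costs at most $2^{k+1}\delta_n$. Summing over $k$, $i$ and $j$ then proves both claims.

Let $b$ be as in Lemma~\ref{lem:thin}, and let $h$ be the largest element of $\{1,b^{-1},\dots\}$ with $c_Wh^\gamma\le\delta/8$. Then $h\asymp\delta^{1/\gamma}$. As $\kappa\le\gamma$, there is a constant $A\ge1$ such that $2\delta\le Ah^\kappa$. Define thin cubes with this $A$. Lemma~\ref{lem:thin} and \eqref{inv} give
\begin{equation}\label{scales}
\#\{\text{thin grid cubes of side }h\}\lesssim\delta^{2+\alpha}m,\qquad mh^d\gtrsim\delta^{-2}.
\end{equation}
Let $E_1$ be the part of $E$ covered by thin cubes, and let $E_2=E\setminus E_1$.

\medskip\noindent\textbf{Step 2: Thin cubes.} Define
\begin{align*}
a_l&=\P\big(X\in E_1,\ i,j\in\A_l(X)\big),\\
u_l&=\P\big(X\in E_1,\ i,j\in\A_l(X),\ W^i_l(X)\vee W^j_l(X)>\delta/4\big).
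\end{align*}
Apply Lemma~\ref{lem:width}(a) with $M=\lceil(8c_Wz_l/\delta)^2\rceil$ to both treatments and every thin cube. By \eqref{scales} and $\P_X(E)\lesssim\delta^\alpha$, we get $n_lu_l\lesssim\delta^\alpha\min(n_l,mz_l^2)$. The stages with $n_l\le m$ have total length at most $2m$. There are $\lesssim\Lambda$ other stages, and $z_l^2\lesssim\Lambda$ in each of them. Hence
\begin{equation}\label{usum}
\sum_{l<\bar l}n_lu_l\lesssim\delta^\alpha m\Lambda^2.
\end{equation}

By (E2) and Lemma~\ref{lem:cover}, $a_{l+1}\le u_l+\eta_la_l\le u_l+a_l/4$. So $a:=\sum_{l\le\bar l}n_la_l$ satisfies
$$a\le a_1+2\sum_{l<\bar l}n_lu_l+a/2.$$
With \eqref{usum} and $a_1\lesssim\delta^\alpha$, this gives $a\lesssim\delta^\alpha m\Lambda^2$.

Suppose that $X\in E_1$ and $i\in\A_l(X)$, but $j\notin\A_l(X)$. By (E1), some earlier stage failed at $X$ while both treatments were active. Therefore
$$\P(X\in E_1,\ i\in\A_l(X))\le a_l+\sum_{l'<l}\eta_{l'}a_{l'}\le a_l+\frac a{4n}.$$
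The covariates of stage $l$ are independent of $\A_l$, and $\sum_ln_l\le2n$. Thus $N(E_1)\le3a/2\lesssim\delta^\alpha m\Lambda^2$.

\medskip\noindent\textbf{Step 3: The remaining cubes.} Let $l$ be the smallest integer with $2^{l-1}\ge c_*m\Lambda$, where the constant $c_*\ge1$ is chosen below. If $l\ge\bar l$, then $n\lesssim m\Lambda$, and $N(E_2)\le n\P_X(E)\lesssim\delta^\alpha m\Lambda$. So assume that $l<\bar l$.

Fix $x\in E_2$ and a grid cube $B$ containing $x$. This cube is not thin, and $\Delta_i(x),\Delta_j(x)\le Ah^\kappa$. So each of the sets $\{\Delta_i=0\}$ and $\{\Delta_j=0\}$ fills at least half of $B$.

At any point where $i$ is optimal, (E1) and Lemma~\ref{lem:cover} show that $i$ is inactive in stage $l$ with probability at most $\sum_{l'<l}\eta_{l'}\le\eta_l$. By Fubini's theorem and Markov's inequality, the hypothesis of Lemma~\ref{lem:width}(b) holds for $i$ with probability at least $1-4\eta_l$. The same is true for $j$.

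We have $z_l^2\lesssim\Lambda$ and, by \eqref{scales}, $n_lh^d\gtrsim c_*\delta^{-2}\Lambda$. The implied constants do not depend on $c_*$. For $c_*$ large, Lemma~\ref{lem:width}(b) therefore gives $W^i_l(x)\vee W^j_l(x)\le\delta/4$ outside an event of probability $\lesssim\eta_l+e^{-\Lambda}$. Moreover, with probability at least $1-2\eta_l$, none of the stages $1,\dots,l$ fails at $x$. By (E1) and (E2),
$$\P(i\in\A_{l+1}(x))\lesssim\eta_l+e^{-\Lambda}\lesssim m\Lambda/n.$$
The first $l$ stages contain $\lesssim m\Lambda$ subjects, and active sets only shrink. Hence
$$N(E_2)\lesssim\P_X(E)\,(m\Lambda+n\cdot m\Lambda/n)\lesssim\delta^\alpha m\Lambda.$$
Together with Step~2, this proves \eqref{goal}. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Lemma~\ref{lem:cover} is unchanged. Every subject in $B$ is now relevant for every treatment, so the conclusion of Lemma~\ref{lem:width}(b) holds without its hypothesis. Repeat the previous proof with $\rho=\gamma/(2\gamma+d)$, $b=2$ and $E_2=E$. We still have $mh^d\gtrsim\delta^{-2}$, so Step~3 gives $N(E)\lesssim\delta^\alpha m\Lambda$. The regret is therefore
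$$\lesssim n\delta_n^{1+\alpha}\sum_{k\ge0}2^{k(1+\alpha-1/\rho)}(1+k).$$
The series converges because $1/\rho>2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We reduce the problem to many binary tests, as do \citet{RZ} and \citet{KPV}. The new element is the family of distributions. Each perturbation occupies a whole cube, but the treatment it improves is competitive on only a small part of that cube.

Take $\psi$, $\xi$, $r_0$ and $\vartheta$ from Lemma~\ref{lem:profile}. Let $(J_s)$ be the segment of Assumption~\ref{as:seg}, chosen as in Definition~\ref{def:order}(b) in case (a). The covariates are uniform, and the potential outcomes are conditionally independent given the covariates. Treatments $3,\dots,K$ have the same conditional cdfs as treatment~$1$. For any segment, the function $x\mapsto J_{s(x)}(y)$ is in $\Hol(\gamma,L)$ whenever $s(\cdot)$ is.

\medskip\noindent\textbf{Step 1: Treatment 1.} Let $s(x)=1/4+\lambda x_1$, where $\lambda=\min(1/4,L/2)$. For a sufficiently small constant $\eps\in(0,1/4]$, there is an $F^1$ that satisfies (ii) and
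\begin{equation}\label{arm1}
f_1(x)=\T\big(J_{s(x)+\eps\psi(x_1)}\big).
\end{equation}
In case (a), apply flexibility to the function $s\mapsto\eps\psi((s-1/4)/\lambda)$ and put $F^1(\cdot,x)=J'_{s(x)}$. In cases (b) and (c), $\psi$ is in a $\gamma$-H\"older ball on $[0,1]$, and we put $F^1(\cdot,x)=J_{s(x)+\eps\psi(x_1)}$.

\medskip\noindent\textbf{Step 2: Treatment 2.} Let $h=r_0^k$, with $k\ge1$ chosen in Step~4. Form products of the intervals in Lemma~\ref{lem:profile}(b) with intervals $[2jh,(2j+1)h]\subseteq[0,1]$ in the other $d-1$ coordinates. This gives a family $\mathcal B$ of $\gtrsim h^{\xi-d}$ cubes $B=x_B+[0,h]^d$.

Fix a smooth $\varphi:\R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-\vartheta,1+\vartheta)^d$. The functions $\varphi_B(x)=\varphi((x-x_B)/h)$ are positive on disjoint sets. Put $\delta=c_1h^\gamma$, and let $\theta\in[\delta,2\delta]$ be chosen in Step~3. For $\sigma\in\{0,1\}^{\mathcal B}$, define
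$$F^2_\sigma(\cdot,x)=J_{s_\sigma(x)},\qquad s_\sigma(x)=s(x)-\theta+4\delta\sum_B\sigma_B\varphi_B(x).$$
For a small constant $c_1\le1/16$, the function $s_\sigma$ lies in $\Hol(\gamma,L)$ and takes values in $[1/8,3/4]$. So (ii) holds. Put
$$g_\sigma(x)=\eps\psi(x_1)+\theta-4\delta\sum_B\sigma_B\varphi_B(x).$$
By \eqref{arm1} and Assumption~\ref{as:seg}, $f_1-f_2$ has the sign of $g_\sigma$, and $|f_1-f_2|\ge c_-|g_\sigma|$.

Since $\delta\le h^\kappa$, Lemma~\ref{lem:profile}(b) provides Borel sets $V_B\subseteq\{x\in B:\psi(x_1)\le\delta\}$ of common volume $v=c_2h^{d-\xi}\delta^\alpha$, where $c_2>0$ is a constant. By construction,
\begin{equation}\label{signs}
g_\sigma\ge\delta\ \text{ on }\{\varphi_B>0\}\ \text{ if }\sigma_B=0,\qquad g_\sigma\le-\delta\ \text{ on }V_B\ \text{ if }\sigma_B=1.
\end{equation}

\medskip\noindent\textbf{Step 3: The margin condition.} It suffices to choose $\theta$ such that $\vol\{|g_\sigma|\le u\}\lesssim u^\alpha$ for all $\sigma$ and all $u>0$. If $u\ge\delta$, then $|g_\sigma(x)|\le u$ implies $\eps\psi(x_1)\le5u$, and Lemma~\ref{lem:profile}(a) applies.

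Let $u<\delta$ and $|g_\sigma(x)|\le u$. Then $\varphi_B(x)>0$ for some $B$ with $\sigma_B=1$, and $\eps\psi(x_1)\le4\delta$. Hence $g_\sigma(x)=\theta-\phi(x)$, where
$$\phi(x)=4\delta\sum_B\varphi_B(x)-\eps\psi(x_1)$$
depends on neither $\sigma$ nor $\theta$. Let $\nu$ be the image under $\phi$ of Lebesgue measure on $\{x\in[0,1]^d:\eps\psi(x_1)\le4\delta\}$. Its mass satisfies $0<|\nu|\lesssim\delta^\alpha$. By the Hardy--Littlewood maximal inequality, the set of $\theta$ with
$$\sup_{u>0}\frac{\nu([\theta-u,\theta+u])}{2u}>\frac{6|\nu|}{\delta}$$
has length at most $\delta/2$. Choose $\theta\in[\delta,2\delta]$ outside this set. Then, for $u<\delta$,
$$\vol\{|g_\sigma|\le u\}\le\nu([\theta-u,\theta+u])\lesssim\delta^{\alpha-1}u\le u^\alpha.$$
So all our distributions belong to $\PP(\gamma,\alpha)$ once $C_0$ exceeds a constant that does not depend on $h$.

\medskip\noindent\textbf{Step 4: Testing.} The quantity $nv\delta^2$ is a constant multiple of $nh^{\gamma/\rho}$. Choose the smallest $k\ge1$ for which $nv\delta^2\le1/320$. Then $\delta\gtrsim n^{-\rho}$.

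Fix a policy and a cube $B\in\mathcal B$. Let $N_B$ count the subjects with $\varphi_B(X_t)>0$ who receive treatment~$2$. Let $N'_B$ count those with $X_t\in V_B$ who do not. Fix all coordinates of $\sigma$ except $\sigma_B$, and let $\P_0$ and $\P_1$ be the laws of $Z_n$ for $\sigma_B=0$ and $\sigma_B=1$. We claim that
\begin{equation}\label{test}
\E_0N_B+\E_1N'_B\ge nv/4.
\end{equation}

Suppose that $\E_0N_B<nv/4$. A draw from $J_s$ is a draw from $J_1$ or $J_0$ according to a Bernoulli$(s)$ variable. By data processing, for $s,s'\in[1/8,3/4]$,
$$\mathsf{KL}(J_s,J_{s'})\le\frac{(s-s')^2}{s'(1-s')}\le10(s-s')^2.$$
The two models differ only in the outcomes counted by $N_B$, and there $|s-s'|\le4\delta$. The chain rule gives $\mathsf{KL}(\P_0,\P_1)\le160\delta^2\E_0N_B\le1/8$. By Pinsker's inequality, the total variation distance between $\P_0$ and $\P_1$ is at most $1/4$.

The statistic
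$$U=\frac1{nv}\sum_{t=1}^n\vol\{x\in V_B:\pi_{n,t}(x,Z_{t-1},G_t)=2\}$$
is a function of $Z_n$ with values in $[0,1]$. Since $X_t$ is independent of $(Z_{t-1},G_t)$, we have $\E_0U\le\E_0N_B/(nv)\le1/4$. So $\E_1U\le1/2$, and $\E_1N'_B=nv(1-\E_1U)\ge nv/2$. This proves \eqref{test}.

By \eqref{signs}, at least $\sum_B[(1-\sigma_B)N_B+\sigma_BN'_B]$ assignments have a gap of at least $c_-\delta$. Average its expectation over $\sigma$ and use \eqref{test}. For some $\sigma$, this expectation is at least $|\mathcal B|nv/8\gtrsim n\delta^\alpha$. For that $\sigma$,
$$\E S_n(\pi)\gtrsim n^{1-\alpha\rho}\qquad\text{and}\qquad\E R_n(\pi)\gtrsim n^{1-(1+\alpha)\rho}.$$
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part~1 follows from Theorem~\ref{thm:upper} and cases (a) and (b) of Theorem~\ref{thm:lower}. Part~2 follows from Theorem~\ref{thm:upper} with $\kappa=\gamma\wedge1$, Theorem~\ref{thm:orders}, and part~1.

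For part~3, the lower bounds for $\gamma\le1$ and for $\alpha=0$ are case (b) of Theorem~\ref{thm:lower}; note that $\rho$ does not depend on $\kappa$ if $\alpha=0$. The lower bounds for $\alpha=1<\gamma$ are case (c).

Finally, let $\gamma>1$ and $0<\alpha<1$, and pick $\kappa$ with $1<\kappa<\min(\gamma,1/\alpha)$. The mean is $\kappa$-regular, so Theorem~\ref{thm:upper} and part~2 give
$$\mathcal R_n(\mathrm{median})/\mathcal R_n(\mathrm{mean})\gtrsim n^{(1+\alpha)(\rho(\kappa)-\rho(1))}.$$
The exponent is positive by \eqref{rho}. \qed

\begin{thebibliography}{16}

\bibitem[Armstrong and Koles\'ar(2018)]{AK}
\textsc{Armstrong, T.~B. and M.~Koles\'ar} (2018): ``Optimal inference in a class of regression models,'' \emph{Econometrica}, 86, 655--683.

\bibitem[Audibert and Bubeck(2009)]{AB}
\textsc{Audibert, J.-Y. and S.~Bubeck} (2009): ``Minimax policies for adversarial and stochastic bandits,'' \emph{Proceedings of COLT}.

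\bibitem[Audibert and Tsybakov(2007)]{AT}
\textsc{Audibert, J.-Y. and A.~B. Tsybakov} (2007): ``Fast learning rates for plug-in classifiers,'' \emph{Annals of Statistics}, 35, 608--633.

\bibitem[Awerbuch and Kleinberg(2008)]{AwK}
\textsc{Awerbuch, B. and R.~Kleinberg} (2008): ``Online linear optimization and adaptive routing,'' \emph{Journal of Computer and System Sciences}, 74, 97--114.

\bibitem[Chatterjee and Sen(2021)]{CS}
\textsc{Chatterjee, S. and S.~Sen} (2021): ``Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands,'' arXiv:2110.10245.

\bibitem[Farsang et~al.(2022)]{FMZ}
\textsc{Farsang, M., P.~Mineiro, and W.~Zhang} (2022): ``Conditionally risk-averse contextual bandits,'' arXiv:2210.13573.

\bibitem[Foster et~al.(1984)]{FGT}
\textsc{Foster, J., J.~Greer, and E.~Thorbecke} (1984): ``A class of decomposable poverty measures,'' \emph{Econometrica}, 52, 761--766.

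\bibitem[Gur et~al.(2022)]{GMW}
\textsc{Gur, Y., A.~Momeni, and S.~Wager} (2022): ``Smoothness-adaptive contextual bandits,'' \emph{Operations Research}, 70; arXiv:1910.09714.

\bibitem[Hu et~al.(2022)]{HKM}
\textsc{Hu, Y., N.~Kallus, and X.~Mao} (2022): ``Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes,'' \emph{Operations Research}, 70; arXiv:1909.02553.

\bibitem[Kock et~al.(2018)]{KPV1}
\textsc{Kock, A.~B., D.~Preinerstorfer, and B.~Veliyev} (2018): ``Functional sequential treatment allocation,'' arXiv:1812.09408.

\bibitem[Kock et~al.(2020)]{KPV}
\textsc{Kock, A.~B., D.~Preinerstorfer, and B.~Veliyev} (2020): ``Functional sequential treatment allocation with covariates,'' arXiv:2001.10996.

\bibitem[Perchet and Rigollet(2013)]{PR}
\textsc{Perchet, V. and P.~Rigollet} (2013): ``The multi-armed bandit problem with covariates,'' \emph{Annals of Statistics}, 41, 693--721.

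\bibitem[Rigollet and Zeevi(2010)]{RZ}
\textsc{Rigollet, P. and A.~Zeevi} (2010): ``Nonparametric bandits with covariates,'' \emph{Proceedings of COLT}.

\bibitem[Sacks and Ylvisaker(1978)]{SY}
\textsc{Sacks, J. and D.~Ylvisaker} (1978): ``Linear estimation for approximately linear models,'' \emph{Annals of Statistics}, 6, 1122--1137.

\bibitem[Wongkew(1993)]{W}
\textsc{Wongkew, R.} (1993): ``Volumes of tubular neighbourhoods of real algebraic varieties,'' \emph{Pacific Journal of Mathematics}, 159, 177--184.

\bibitem[Zhang and Wang(2026)]{ZW}
\textsc{Zhang, Q. and W.~Wang} (2026): ``Attack-resistant uniform fairness for linear and smooth contextual bandits,'' arXiv:2602.04125.

\end{thebibliography}
\end{document}
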